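\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{ther}{Theorem}
\newtheorem{deft}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Sliding-Window Toeplitz Sensing for Rank Minimization:\\ Uniform and Stable Recovery at a Polylogarithmic Price}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the sensing operator $y_t=\ba_t^TX\bb_t$, $t=1,\dots,M$, where $\ba_t$ and $\bb_t$ are windows that slide one sample at a time along two independent white sequences, Gaussian or bounded. The operator is the row-wise Kronecker product of two Toeplitz matrices and is stored in $\mathcal{O}(M)$ numbers. We prove that, with high probability, $M=\mathcal{O}(rn\log^{29}n)$ measurements let nuclear norm minimization recover all $n_1\times n_2$ matrices of rank $r$ simultaneously, where $n=\max(n_1,n_2)$. No incoherence or statistical model is assumed. A penalized form of the program is stable under noise, under departures from low rank, and under a small constant fraction of arbitrary outliers. For square matrices and $r\ge2$, such stability requires order $rn\log(en/r)$ measurements. For Gaussian inputs the recovery theorem also holds with a single sequence. It then gives uniform guarantees for low rank second-order Volterra kernels, convolutional phase retrieval and coded diffraction patterns.
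\end{abstract}

\section{Introduction}

Rank minimization is the matrix counterpart of compressed sensing (CS). An $n_1\times n_2$ matrix $X$ of rank $r$ has to be found from
\begin{equation}
y=\A(X)=\left[\langle A_1,X\rangle,\dots,\langle A_M,X\rangle\right]^T=\mathbf{A}\,\mathrm{vec}(X).
\end{equation}
Write $n=\max(n_1,n_2)$. If the $A_t$ are independent Gaussian matrices, nuclear norm minimization recovers every such $X$ stably from $M=\mathcal{O}(rn)$ measurements \cite{RFP,CP}. The operator, however, occupies $Mn_1n_2$ numbers.

In CS the standard remedy is a Toeplitz matrix, which is generated by one sequence and applied by the FFT \cite{Haupt,KMR}. This structure is also forced on us when the data come from a time-invariant system. Li, Rojas, Chatterjee and Hjalmarsson \cite{LRCH} brought it to rank minimization by giving each column of $X$ its own Toeplitz block. Their piecewise Toeplitz operator needs $\mathcal{O}(Mn)$ memory. They state a uniqueness result with $\mathcal{O}(r^2n\log n)$ measurements for a fixed matrix drawn from a statistical model, and they regard the extra factor $r$ as the cost of the saving.

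We show that a Toeplitz operator can save a further factor $n$ in memory, and that the cost in measurements is then polylogarithmic at every rank. We take $A_t=\ba_t\bb_t^T$, with windows that slide along two independent Gaussian or bounded white sequences. With $\pm1$ sequences the operator is $2(M+n-1)$ bits. With high probability, $\mathcal{O}(rn\log^{29}n)$ measurements give stable convex recovery of all matrices at once. We also show that one logarithm is unavoidable.

The difficulty is that neighboring windows share all but one of their samples. Only about $M/n$ of them are independent, and keeping just those leads to the useless bound $M=\mathcal{O}(rn^2)$. The proof has to extract almost the full value of $n$ dependent measurements, for matrices that may be chosen after the sequences are seen.

Section II formulates the problem and defines the operators. Section III contains the main result and its proof. Section IV proves the lower bound, and Section V concludes. The input condition and the standard facts that we use are collected in the Appendix.

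\subsection{Relations to Previous Works}

Operators closely related to that of \cite{LRCH} were analyzed in \cite{AR,CYR}. Those bounds are linear in $r$, but they concern a fixed matrix and contain a coherence factor. For rank-one measurements made of \emph{independent} vectors, uniform recovery from $\mathcal{O}(rn)$ measurements is known \cite{CZ,CCG,KRT}, as is tolerance to outliers in phase retrieval \cite{Hand}. Our deterministic step, \emph{Prop.} \ref{p:rec}, follows that line of work. Random Pauli measurements combine a short description with uniform near-optimal recovery \cite{Liu}. They too are drawn independently, and they are not convolutions.

The closest results for sliding windows treat rank one. Qu, Zhang, Eldar and Wright \cite{QZEW} recover a fixed $x$ from the modulus of its convolution with a Gaussian sequence. They need $n\,\mathrm{polylog}(n)$ measurements times the spectral peak-to-average ratio of $x$, which can be as large as $n$. For coded diffraction patterns, $\mathcal{O}(\log^4n)$ masks \cite{CLS} and then $\mathcal{O}(\log^2n)$ masks \cite{GKK} were shown to recover a fixed signal. Those two papers use bounded masks and far fewer logarithms than we do. To our knowledge, no earlier result for these models gives stable recovery of all signals from a nearly linear number of measurements, or of all rank-$r$ matrices with linear dependence on $r$.

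Three borrowed ideas enter the proof. Chaining two independent copies against each other comes from Krahmer, Mendelson and Rauhut \cite{KMR}. Covering the nuclear norm ball by convexity or by entropy goes back to \cite{GMPT,Liu} and to matrix multiplicative weights \cite{TRW,DJR}. Decoupling by conditional expectation is classical \cite{PG}. The new ingredients are the entropy bound of \emph{Prop.} \ref{p:ent}, which gives the linear dependence on $r$, a splitting of $X$ that assigns each part to the randomness of one of the two sequences, and the use of clipped moments where the restricted isometry property (RIP) fails.

\section{Sliding-Window Toeplitz Matrix-based Sensing}

\subsection{Problem Formulation}

We write $\|X\|_F$, $\|X\|_*$ and $\|X\|$ for the Frobenius, nuclear and spectral norms, $X_r$ for a best rank-$r$ approximation, and $\circ$ for the entrywise product. For an array of measurements, $|y|_1$, $|y|_2$ and $|y|_4$ are norms with respect to the uniform \emph{probability} measure on the index set. Thus $|y|_1=\frac1M\sum_t|y_t|$.

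Given $y=\A(X)+e$ with an arbitrary error $e$, we solve the convex program
\begin{equation}\label{eq:prog}
\hat X\in\arg\min_Z\ |y-\A(Z)|_1+\frac{\nu}{\sqrt r}\|Z\|_*,
\end{equation}
where $\nu>0$ is a constant and $Z$ ranges over the domain of $\A$. If $e=0$, we may instead minimize $\|Z\|_*$ subject to $\A(Z)=y$.

Throughout, $\ell=\log M$. An event holds \emph{with overwhelming probability} (w.o.p.) if, for each fixed $D$, it has probability at least $1-M^{-D}$ once $M$ and the constants in its statement are large enough. The positive constants $C,c$ may change from line to line. They depend only on $D$ and on the amplitude bound $c_0$ of \textit{Condition 1}.

\subsection{Sliding-Window Toeplitz Matrices}

\begin{deft}[\bf Sliding-Window Operators]
The input is a pair of sequences $a,b$. It is either one record with times $t=1,\dots,M$, or $L$ periodic records of a common period $N\ge n$, each contributing $N$ times, so that $M=LN$. The windows at time $t$ are $\ba_t=[a_{t-1},\dots,a_{t-n}]^T$ and $\bb_t=[b_{t-1},\dots,b_{t-n}]^T$, read within the record of $t$. With $\bz_t=(\ba_t+\mathrm{i}\bb_t)/\sqrt2$, define
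\begin{align*}
\text{(R)}\quad &\A(X)_t=\ba_t^TX\bb_t, && X\in\mathbf{R}^{n_1\times n_2}\text{ padded with zeros to } n\times n,\\
\text{(S)}\quad &\A(X)_t=\ba_t^TX\ba_t, && X\in\mathbf{R}^{n\times n}\text{ symmetric},\\
\text{(H)}\quad &\A(X)_t=\bz_t^*X\bz_t, && X\in\mathbf{C}^{n\times n}\text{ Hermitian}.
\end{align*}
\end{deft}

For one record, let $T_a$ and $T_b$ be the Toeplitz matrices with rows $\ba_t^T$ and $\bb_t^T$. In the notation of \cite{LRCH}, the block of (R) that acts on column $j$ is $\mathbf{A}[j]=\diag(b_{t-j})_t\,T_a$. So all blocks are modulations of a single Toeplitz matrix. Since $\A(uv^T)=(T_au)\circ(T_bv)$, a factored rank-$r$ matrix is measured in $\mathcal{O}(rM\log M)$ operations when $M\ge n$.

\begin{prop}\label{p:form}
Let $\bw_t=[\ba_t^T,\bb_t^T]^T$. In all three models $\A(X)_t=\bw_t^TS\bw_t$, where $S$ is real symmetric, $\|S\|_*=\|X\|_*$ and $\|S\|_F\ge\|X\|_F/\sqrt2$.
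\end{prop}
\begin{IEEEproof}
Take, respectively,
\[
S=\frac12\begin{bmatrix}0&X\\X^T&0\end{bmatrix},\qquad
S=\begin{bmatrix}X&0\\0&0\end{bmatrix},\qquad
S=\frac12\begin{bmatrix}\mathrm{Re}\,X&-\mathrm{Im}\,X\\ \mathrm{Im}\,X&\mathrm{Re}\,X\end{bmatrix}.
\]
In the first and third cases each singular value of $X$ is halved and appears twice.
\end{IEEEproof}

\textbf{Remark}: The usual RIP is not available. The normalized matrix $\ba_1\bb_1^T/\|\ba_1\bb_1^T\|_F$ produces one measurement of size about $n$, so $|\A(X)|_2^2$ is at least of order $n^2/M$. We will show that such spikes have little total mass in $|\cdot|_1$.

\section{Main Result and Proof}

\begin{prop}[\bf Stable Recovery]\label{p:rec}
Suppose that for all $H$ in the domain of $\A$ and all sets $E$ of at most $\theta M$ times,
\begin{equation}\label{eq:bal}
|1_{E^c}\A(H)|_1-|1_E\A(H)|_1\ \ge\ \nu\left(4\|H\|_F-\|H\|_*/\sqrt r\right).
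\end{equation}
Then for all $X$ and $e$, every $\hat X$ whose objective value in (\ref{eq:prog}) is at most that of $X$ satisfies
\begin{equation}\label{eq:err}
\|\hat X-X\|_F\le\frac{2\|X-X_r\|_*}{\sqrt r}+\frac2\nu\min_{|E|\le\theta M}|1_{E^c}e|_1.
\end{equation}
\end{prop}
\begin{IEEEproof}
Let $H=\hat X-X$. Let $H_1$ be $H$ with the column and row spaces of $X_r$ projected out, and let $H_0=H-H_1$. Then $\|H_0\|_*\le\sqrt{2r}\|H\|_F$ and $\|X_r+H_1\|_*=\|X_r\|_*+\|H_1\|_*$. Hence
\[
\|\hat X\|_*-\|X\|_*\ge\|H\|_*-2\sqrt{2r}\|H\|_F-2\|X-X_r\|_*.
\]
Also, $|e-\A(H)|_1-|e|_1$ is at least the left side of (\ref{eq:bal}) minus $2|1_{E^c}e|_1$. Add $\nu/\sqrt r$ times the first inequality to the second. The resulting left side is at most zero, and $4-2\sqrt2>1$.
\end{IEEEproof}

We now work toward (\ref{eq:bal}). Fix $R\ge1$ with $M\ge Rn$, and let
\[
\K=\{X:\ \|X\|_F\le1,\ \|X\|_*\le\sqrt R\},
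\]
where the size and the field are clear from the context.

The core of the argument concerns $m$ periodic records of period $N$, with $m,N\le3M$ and with windows of the full length $N$. Put $d=2N$ and apply the unitary DFT to both sequences. The window of record $p$ at time $t$ becomes $\alpha_p\circ f_t$. Here $\alpha_p\in\mathbf{C}^d$, and $f_t$ lists the numbers $e^{2\pi\mathrm{i}\omega t/N}$, $0\le\omega<N$, twice. Let $\E_t$ be the average over $t\in\mathbf{Z}_N$. Since $\E_tf_tf_t^*\preceq2I$,
\begin{equation}\label{eq:frame}
\E_t\,(v\circ f_t)(v\circ f_t)^*\preceq2\diag(|v_i|^2)\qquad\text{for all }v\in\mathbf{C}^d.
\end{equation}

Call $\gamma/\sqrt h$ a \emph{flat vector} if $\gamma\in\{0,\pm1\}^d$ has exactly $h\ge1$ nonzero entries. Every $u\in\mathbf{C}^d$ has an expansion
\begin{equation}\label{eq:flat}
u=\sum_ic_iu_i,\qquad u_i\text{ flat},\quad \mathrm{supp}\,u_i\subset\mathrm{supp}\,u,\quad\sum_i|c_i|\le C\sqrt\ell\,\|u\|_2.
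\end{equation}
Indeed, let $u$ be real with sorted moduli $u_{(h)}$, and let $\gamma_h$ be its sign pattern on the $h$ largest entries. Then $u=\sum_h(u_{(h)}-u_{(h+1)})\gamma_h$. The coefficients of the flat vectors sum to $\sum_hu_{(h)}(\sqrt h-\sqrt{h-1})\le\|u\|_2(\sum_{h\le d}1/h)^{1/2}$. For complex $u$, treat the real and imaginary parts separately.

For $\alpha=(\alpha_1,\dots,\alpha_m)$ define the seminorm
\[
\|Y\|_\alpha=\max_{p\le m}\ \max_{\|v\|_2\le1}\ \E_t\left|(\alpha_p\circ f_t)^*Y(v\circ f_t)\right|.
\]
Let $\K_k$ consist of the $Y\in\mathbf{C}^{d\times d}$ with $\|Y\|_F\le1$ that vanish outside some $I\times J$ with $1\le|I|,|J|\le k$, and that factor as $Y=UV^*$ with $\|U\|_F\le1$ and every row of $V$ of squared norm at most $2R/k$.

\begin{prop}[\bf Entropy Bound]\label{p:ent}
Let all entries of $\alpha$ have modulus at most $1$. Then $\|Y\|_\alpha\le\sqrt{8R/k}$ on $\K_k$. Moreover, every $\mathcal{P}\subset\K_k$ whose points are at mutual $\|\cdot\|_\alpha$-distance at least $\lambda$ satisfies $\log|\mathcal{P}|\le CR\ell^3/\lambda^2$.
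\end{prop}
\begin{IEEEproof}
The first claim follows from the Cauchy--Schwarz inequality and (\ref{eq:frame}). For the second we may therefore assume $\lambda^2\le32R/k$. The logarithm of the number of pairs $(I,J)$ is at most $Ck\ell\le CR\ell/\lambda^2$. So we fix $I,J$, and keep only the rows of $U$ in $I$ and the rows of $V$ in $J$.

(1) \emph{States.} Attach to each $Y\in\mathcal{P}$ the following matrix on $\mathbf{C}^I\oplus\mathbf{C}^J$:
\[
\rho=\frac14\begin{bmatrix}U\\V/\sqrt{2R}\end{bmatrix}\begin{bmatrix}U\\V/\sqrt{2R}\end{bmatrix}^*+\begin{bmatrix}\tau\,\mathrm{Id}&0\\0&\frac1{4k}\mathrm{Id}\end{bmatrix},
\]
with $\tau>0$ chosen so that $\tr\rho=1$. Then $\rho\succ0$, its upper right block is $Y/(4\sqrt{2R})$, and $\rho_{jj}\le1/k$ for $j\in J$.

Let $\rho_0$ maximize the entropy $\mathsf{H}(\rho)=-\tr\rho\log\rho$ over the convex hull of these states, and let $Y_0$ be the corresponding convex combination of the matrices $Y$. Optimality gives $\tr(\rho'-\rho_0)\log\rho_0\ge0$ for all $\rho'$ in the hull. Together with the Gibbs principle (F2), this yields
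\begin{equation}\label{eq:gibbs}
\mathsf{H}(\rho_0)-\mathsf{H}(\rho')\ \ge\ \tr\rho'Z-\log\tr e^{\log\rho_0+Z}\qquad\text{for all Hermitian }Z.
\end{equation}

(2) \emph{A test for each distant point.} Suppose $|\mathcal{P}|\ge2$. All $Y\in\mathcal{P}$, with at most one exception, satisfy $\|Y-Y_0\|_\alpha\ge\lambda/2$. Fix such a $Y$, with state $\rho$. By (\ref{eq:flat}) there are a record $p$ and a vector $\gamma\in\{0,\pm1\}^J$ with $h\ge1$ nonzero entries such that
\[
\E_t|x_t^*(Y-Y_0)z_t|\ge c\lambda\sqrt{h/\ell},\qquad x_t=(\alpha_p\circ f_t)|_I,\quad z_t=(\gamma\circ f_t)|_J.
\]
Let $W_t$ be the Hermitian matrix with zero diagonal blocks and upper right block $s_tx_tz_t^*$. A suitable choice of $s_t\in\{\pm1,\pm\mathrm{i}\}$ gives
\[
\E_t\tr W_t(\rho-\rho_0)\ge\mu\sqrt h,\qquad\mu=c\lambda/\sqrt{R\ell}.
\]
We decrease $c$ so that $\mu\sqrt k\le1$. By (\ref{eq:frame}) and $h\le k$,
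\[
\|W_t\|\le\sqrt{kh},\qquad\|\E_tW_t\|\le2,\qquad
\E_tW_t^2\preceq\Sigma:=\begin{bmatrix}2h\,\mathrm{Id}&0\\0&2k\diag(\gamma_j^2)\end{bmatrix}.
\]
Although $\|\Sigma\|=2k$, the bound $(\rho_0)_{jj}\le1/k$ gives $\tr\rho_0\Sigma\le4h$. This is what lets a test built from only $h$ times succeed.

Draw $t_1,\dots,t_h$ independently and uniformly, and set
\[
Z=\eta\sum_{i\le h}W_{t_i},\qquad\eta=\frac{\mu}{32\sqrt h},\qquad G=h\eta\,\E_tW_t+h\eta^2\Sigma.
\]
We have $\|\eta W_t\|\le1$, and $e^x\le1+x+x^2$ on $[-1,1]$. Hence $h\log\E_te^{\eta W_t}\preceq G$. The two terms of $G$ have norms at most $1/16$ and $1/512$, so $\|G\|\le1$ and $G^2\preceq8h^2\eta^2\,\mathrm{Id}+h\eta^2\Sigma$. By Jensen's inequality and (F2),
\[
\E\log\tr e^{\log\rho_0+Z}\le\log\tr\rho_0e^G\le h\eta\tr(\rho_0\E_tW_t)+16h^2\eta^2.
\]
Consequently some realization of $Z$ satisfies
\begin{equation}\label{eq:gain}
\tr\rho Z-\log\tr e^{\log\rho_0+Z}\ \ge\ h^{3/2}\eta\mu-16h^2\eta^2=\mu^2h/64.
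\end{equation}

(3) \emph{Counting.} The test $Z$ is determined by $p$, $\gamma$ and the $h$ pairs $(t_i,s_{t_i})$. There are thus at most $m(8dN)^h$ tests of size $h$. For large $C$, the weights $e^{-Ch\ell}$ sum to at most $1/2$ over all tests. At least half of the points have a test. Therefore one test, of some size $h$, is shared by a subset $\mathcal{P}'$ with $|\mathcal{P}'|\ge e^{-Ch\ell}|\mathcal{P}|$.

Inequality (\ref{eq:gain}) is affine in $\rho$, so it holds on the hull of the states of $\mathcal{P}'$. By (\ref{eq:gibbs}), passing from $\mathcal{P}$ to $\mathcal{P}'$ lowers the maximal entropy by at least $\mu^2h/64$. Repeat this until one point remains. The entropy lies in $[0,\log2d]$, so the sizes $h$ sum to at most $C\ell/\mu^2$. Hence $\log|\mathcal{P}|\le C\ell^2/\mu^2\le CR\ell^3/\lambda^2$.
\end{IEEEproof}

Let $[y]_K$ be the entrywise projection of $y$ onto the disc of radius $K$, and let $\Phi_K(y)=|y-[y]_K|_1$ be the mean of $(|y_t|-K)_+$. This excess is $1$-Lipschitz for $|\cdot|_1$. It is jointly convex and positively homogeneous in $(y,K)$.

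\begin{prop}[\bf Independent Outputs]\label{p:ind}
Let $s\le4$. Take $2s$ independent Gaussian inputs with windows $\bw_t^1,\dots,\bw_t^{2s}\in\mathbf{R}^{2n}$, and put $B^i_t(X)=(\bw_t^{2i-1})^TX\bw_t^{2i}$. Let
\[
K=C\ell^{7/2},\qquad\delta=C\ell^4\sqrt{Rn/M}.
\]
Then w.o.p., for all $X_1,\dots,X_s\in\K$,
\begin{equation}\label{eq:ind}
\max_i\Phi_K\big(B^i(X_i)\big)\le\delta,\qquad
\Big|\frac1M\sum_t\prod_{i\le s}[B_t^i(X_i)]_{4K}\Big|\le CK^{s-1}\delta.
\end{equation}
\end{prop}
\begin{IEEEproof}
(1) \emph{Reduction to short periods.} If the records are periodic with period less than $3n$, keep them. Otherwise split the times of each record into consecutive runs of lengths between $n$ and $2n-1$. A run uses fewer than $3n$ samples and shares samples only with adjacent runs. Color the runs with three colors so that adjacent runs differ, and treat each color separately. By adding independent samples, complete each run of that color to a periodic record of period $3n$.

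In either case, add independent records until there are $m=\lceil M/n\rceil$, and pad the $X_i$ with zeros. We obtain $m$ independent records of period $N\le3n$, with $M\le mN\le6M$. The actual times form a fixed set $T$ of pairs $(p,t)$. It suffices to prove (\ref{eq:ind}) for averages over all $(p,t)$, with a factor $1_T$ in the product.

In Fourier coordinates an output has the form
\[
B(\alpha,X,\beta)_{p,t}=(\alpha_p\circ f_t)^*X(\beta_p\circ f_t),\qquad X\in\K,
\]
where $\alpha$ and $\beta$ are independent isometric images of standard real Gaussian vectors. For every $Y$,
\begin{equation}\label{eq:lip}
|B(\alpha,Y,\beta)|_1\le\|Y\|_\alpha\,\|\beta\|_2/\sqrt m.
\end{equation}

(2) \emph{Conditional variances.} Let $\sigma(Y)_{p,t}=\|Y^*(\alpha_p\circ f_t)\|_2$. Call $\alpha$ \emph{good} if its entries have modulus at most $C\sqrt\ell$ and
\begin{equation}\label{eq:var}
\Phi_{C\ell}(\sigma(Y))\le C\ell/\sqrt m\qquad\text{whenever }\|Y\|_F\le2.
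\end{equation}
We claim that $\alpha$ is good w.o.p. The bound on the entries is a union bound. For (\ref{eq:var}), let $y^u_{p,t}=u^*(\alpha_p\circ f_t)$.

Suppose first that $u$ is flat with $h$ nonzero entries. By (\ref{eq:frame}), $\Phi_{C\sqrt\ell}(y^u)$ is a $\sqrt{2/(mh)}$-Lipschitz function of $\alpha$, and its mean is at most $1/M$. There are at most $(2d)^h$ such vectors. So by (F1), w.o.p.\ $\Phi_{C\sqrt\ell}(y^u)\le C\sqrt{\ell/m}$ for all flat $u$.

By (\ref{eq:flat}) and convexity, it follows that $\Phi_{C\ell\|u\|_2}(y^u)\le C\ell\|u\|_2/\sqrt m$ for all $u$. Finally, $\sigma(Y)$ is a constant multiple of the entrywise mean $\E_g|y^{Yg}|$, where $g$ is standard complex Gaussian, and $\E\|Yg\|_2\le2$. Jensen's inequality gives (\ref{eq:var}).

(3) \emph{Splitting into atoms.} Write $X\in\K$ as $UV^*$ with $\|U\|_F^2=\|V\|_F^2\le\sqrt R$. Order the rows of $X$ by decreasing row norms of $U$, and its columns by decreasing row norms of $V$. For $k=2,4,8,\dots$, cut out the two pieces
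\[
\{i<k,\ k/2\le j<k\},\qquad\{k/2\le i<k,\ j<k/2\}.
\]
These $\mathcal{O}(\ell)$ pieces partition the entries. The $j$th row of $V$ has squared norm at most $\sqrt R/j$. After the factors are rescaled by $R^{\mp1/4}$, the first piece is therefore in $\K_k$. So is the adjoint of the second. Since $B(\alpha,Y^*,\beta)=\overline{B(\beta,Y,\alpha)}$, the second kind of piece is handled like the first with $\alpha$ and $\beta$ exchanged. We describe the first.

Let $\alpha$ be good, and put $\lambda_j=C\ell^2\sqrt{R/2^j}$. By \emph{Prop.} \ref{p:ent}, applied to $\alpha/(C\sqrt\ell)$, the set $\K_k$ has a $\lambda_j$-net of at most $e^{2^j}$ of its own points. The net depends only on $\alpha$, and a greedy choice from a countable dense set makes it measurable. Let $\pi_jY$ be a nearest net point. We use the $\mathcal{O}(\ell)$ levels from the first $j_0$ with $2^{j_0}\ge\ell$ to the first $j_1$ with $\lambda_{j_1}\le1/M$.

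Put $Y_{j_0}=\pi_{j_0}Y$, and $Y_j=\pi_jY-\pi_{j-1}Y$ for $j>j_0$. Then $\|Y_j\|_F\le2$ and $\|Y_j\|_\alpha\le C\lambda_j$. Call $B(\alpha,Y_j,\beta)$ an \emph{atom of level $j$}. Over all $k$ and $Y$ there are at most $e^{C2^j}$ such atoms. Given $\alpha$, each is linear in $\beta$, and by (\ref{eq:lip}) its Lipschitz constant into $|\cdot|_1$ is at most
\begin{equation}\label{eq:atom}
C\delta_02^{-j/2},\qquad\delta_0=\ell^2\sqrt{R/m}.
\end{equation}
If $\beta$ is also good, the remainder $B(\alpha,Y-\pi_{j_1}Y,\beta)$ has $|\cdot|_1$ at most $C\sqrt{d\ell}/M\le C\delta_0$. Thus $B(\alpha,X,\beta)$ is a sum of at most $C\ell^2$ atoms of the two kinds, up to an error $C\ell\delta_0$ in $|\cdot|_1$.

(4) \emph{Atoms are nearly bounded.} Let $K_0=C\ell^{3/2}$, and fix a good $\alpha$. An entry of an atom is $\sigma g$. Here $\sigma$ is the corresponding entry of $\sigma(Y_j)$, and $g$ has centered Gaussian real and imaginary parts with $\E|g|^2=1$. If $C'\ell$ is the threshold in (\ref{eq:var}), then
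\[
(\sigma|g|-K_0)_+\le(C'\ell|g|-K_0)_++(\sigma-C'\ell)_+|g|.
\]
So $\E_\beta\Phi_{K_0}(y)\le1/M+C\ell/\sqrt m$ for each atom $y$. We apply (F1) with the Lipschitz constant (\ref{eq:atom}) and deviation parameter $C2^{j/2}$. Since $2^j\ge\ell$, a union bound shows that w.o.p.\ every atom satisfies
\begin{equation}\label{eq:exc}
\Phi_{K_0}(y)\le C\delta_0.
\end{equation}

(5) \emph{Products.} Take one atom $y^i$ from each of the $s$ pairs of inputs. By symmetry, suppose that the highest level $j$ is attained by $y^1$, and that $y^1$ is of the first kind. Condition on all inputs except the second input $\beta$ of the first pair.

This fixes the matrices that define the possible $y^1$. It also fixes the possible arrays $\psi=1_T\prod_{i\ge2}[y^i]_{K_0}$. There are at most $e^{C2^j}$ combinations. For each, the average of $\psi y^1$ is a linear function of $\beta$ with Lipschitz constant at most $CK_0^{s-1}\delta_02^{-j/2}$. By (F1), w.o.p.\ all these averages have modulus at most $CK_0^{s-1}\delta_0$. By (\ref{eq:exc}), the same holds with $[y^1]_{K_0}$ in place of $y^1$.

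Finally, let $z^i$ be the sum of the clipped atoms of $B^i(X_i)$. Its entries have modulus at most $C\ell^2K_0\le K$, and $|B^i(X_i)-z^i|_1\le C\ell^2\delta_0\le\delta$. This proves the first part of (\ref{eq:ind}). Expanding the product, the average of $1_T\prod_iz^i$ has modulus at most $C\ell^{2s}K_0^{s-1}\delta_0\le CK^{s-1}\delta$. Clipping at $4K$ is a contraction that fixes $z^i$, so $|[B^i(X_i)]_{4K}-z^i|_1\le\delta$. Replacing the factors one at a time proves the second part.
\end{IEEEproof}

\textbf{Remark}: The splitting in step (3) matters. If $X$ has a single nonzero column in Fourier coordinates, its output involves only $m$ entries of $\beta$. These are too few to pay for the $d$ free entries of that column. The splitting assigns almost all of the column to the randomness of $\alpha$.

\begin{prop}[\bf Moment Bound]\label{p:mom}
Assume \textit{Condition 1} and $M\ge CRn\ell^{29}$. W.o.p., the following holds for every real symmetric $S\in\K$, where for bounded inputs $S$ is required to have zero diagonal blocks. Put $q_t=\bw_t^TS\bw_t-\tr S$ and $\epsilon=C/\ell$. There is a set $\Omega$ of times such that
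\begin{equation}\label{eq:mom}
\frac1M\sum_{t\notin\Omega}(1+|q_t|)\le\epsilon,\quad
\Big|\frac1M\sum_{t\in\Omega}q_t\Big|\le\epsilon,\quad
\Big|\frac1M\sum_{t\in\Omega}q_t^2-2\|S\|_F^2\Big|\le\epsilon,\quad
\frac1M\sum_{t\in\Omega}q_t^4\le C.
\end{equation}
\end{prop}
\begin{IEEEproof}
The hypothesis on $M$ gives $K^3\delta\le1$, so any error of size $CK^2\delta$ is at most $\epsilon$.

(1) \emph{Transfer.} Suppose that the Gaussian inputs of \emph{Prop.} \ref{p:ind} are coupled in some way with the actual input. Let $\E'$ and $\Pr'$ be conditional on the actual input. If $\Theta\ge0$ satisfies $\E\Theta^2\le CM^2$ and $\Theta\le x$ w.o.p., then $\E'\Theta\le x+1/M$ w.o.p., by the Cauchy--Schwarz and Markov inequalities. We apply this to the suprema over $\K$ of the two quantities in (\ref{eq:ind}). It follows that w.o.p., for all $X_i\in\K$ and with $B^i=B^i(X_i)$:
\begin{itemize}
\item[(T1)] $\Phi_K(\E'B^i)\le2\delta$.
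\item[(T2)] Let $|\Omega^c|\le CM\delta/K$. Suppose that $|\E'B_t^i|\le2K$ and $\Pr'\{|B_t^i-\E'B_t^i|>x\}\le Ce^{-cx/\sqrt K}$ for all $i$, $x>0$ and $t\in\Omega$. Then $\big|\frac1M\sum_{t\in\Omega}\E'\prod_iB_t^i\big|\le CK^{s-1}\delta$.
\end{itemize}
Statement (T1) is Jensen's inequality. For (T2), the times outside $\Omega$ contribute at most $C(4K)^s\delta/K$ to the clipped average. At a time in $\Omega$, H\"older's inequality shows that clipping changes $\E'\prod_iB_t^i$ by at most $CK^se^{-c\sqrt K}$. This is at most $1/M$ because $\sqrt K\ge\ell^{7/4}$.

(2) \emph{Gaussian inputs.} For each $s\le4$, realize the input as $(2s)^{-1/2}$ times the sum of $2s$ independent Gaussian inputs. Let $q^{(k)}_t=\bw_t^TS^k\bw_t-\tr S^k$, and note that $S^k\in\K$. By (F4),
\begin{equation}\label{eq:wick}
\E'B_t^i(S^k)=\frac{q_t^{(k)}}{2s},\qquad
\E'\prod_{i\le s}B_t^i(S^{k_i})=(2s)^{-s}\,{:}q_t^{(k_1)}\cdots q_t^{(k_s)}{:}\,,
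\end{equation}
where the colons denote the Wick product. So (T1) with $s=1$ gives $\Phi_{2K}(q^{(k)})\le4\delta$. Let $\Omega$ be the set of times at which $|q_t^{(k)}|\le4K$ for all $k\le8$. Then
\begin{equation}\label{eq:bad}
|\Omega^c|\le CM\delta/K,\qquad|1_{\Omega^c}q|_1\le C\delta.
\end{equation}

Given the input, $B^i_t(S^k)-\E'B^i_t(S^k)$ is a linear form plus a centered quadratic form in a Gaussian vector whose covariance is at most the identity. The coefficient norms are at most $C\|S^k\bw_t\|_2$ and $C\|S^k\|_F$. For $t\in\Omega$ and $k\le4$ we have $\|S^k\bw_t\|_2^2=q_t^{(2k)}+\tr S^{2k}\le4K+1$. By (F3), the hypotheses of (T2) hold. Each Wick product in (\ref{eq:wick}) with all $k_i\le4$ therefore has $\big|\frac1M\sum_{t\in\Omega}\big|$ at most $CK^{s-1}\delta$.

Now expand $q_t^j$, for $j\le4$, by (F4). The pairings join the $j$ copies of $S$ into paths and cycles. A path of $k$ copies gives a factor $q^{(k)}_t$ inside the Wick product. A cycle of $k\ge2$ copies gives the scalar $\tr S^k$, of modulus at most $1$. The terms without a path sum to $\E q_t^j$. Hence
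\[
\Big|\frac1M\sum_{t\in\Omega}q_t^j-\E q_1^j\Big|\le CK^{j-1}\delta\qquad(j\le4).
\]
Since $\E q_1=0$, $\E q_1^2=2\|S\|_F^2$ and $\E q_1^4\le C$, we obtain (\ref{eq:mom}).

(3) \emph{Bounded inputs.} Here $q=2y$, where $y_t=\ba_t^TY\bb_t$ and $Y\in\K$ is the upper right block of $S$. Also $2\|S\|_F^2=4\|Y\|_F^2$.

Let $\kappa_0=1/(4c_0)$. For each sample $a$, draw a pair $(g,g')$ whose conditional density with respect to the standard Gaussian law on $\mathbf{R}^2$ is
\[
1+\kappa_0a(\sgn g+\sgn g')+\kappa_0^2(a^2-1)\sgn(gg').
\]
This density lies in $[0,2]$, and its average over $a$ is $1$. Draw $(h,h')$ from each sample $b$ in the same way. Unconditionally, $g,g',h,h'$ are four independent white Gaussian sequences. With $\kappa=\kappa_0\sqrt{2/\pi}$, their windows satisfy
\[
\E'\bg_t=\E'\bg_t'=\kappa\ba_t,\qquad\E'\bg_t\bg_t'^T=\kappa^2(\ba_t\ba_t^T-\mathrm{Id}),
\]
and likewise for $h,h'$. Put $u_t=\|Y^T\ba_t\|_2^2-\|Y\|_F^2$ and $v_t=\|Y\bb_t\|_2^2-\|Y\|_F^2$. Then
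\begin{gather*}
\E'\bg_t^TY\bh_t=\kappa^2y_t,\qquad\E'\bg_t^TYY^T\bg_t'=\kappa^2u_t,\qquad\E'\bh_t^TY^TY\bh_t'=\kappa^2v_t,\\
\E'(\bg_t^TY\bh_t)(\bg_t'^TY\bh_t')=\kappa^4\left(y_t^2-u_t-v_t-\|Y\|_F^2\right).
\end{gather*}
All these forms are covered by \emph{Prop.} \ref{p:ind} after padding with zeros.

Let $\Omega_0$ be the set of times at which $\kappa^2y_t$, $\kappa^2u_t$ and $\kappa^2v_t$ have modulus at most $2K$. By (T1), it satisfies (\ref{eq:bad}). On $\Omega_0$, the norms $\|Y^T\ba_t\|_2$ and $\|Y\bb_t\|_2$ are at most $C\sqrt K$. Conditionally, the pairs at different samples are independent and subgaussian, so (F3) gives the tail bound required by (T2). For $\bg_t^TYY^T\bg_t'$ and its analogue, apply (F3) to $\bg_t\pm\bg_t'$ and polarize. By (T2), the quantities $y$, $u$, $v$ and $y^2-u-v-\|Y\|_F^2$ all have $\big|\frac1M\sum_{t\in\Omega_0}\big|$ at most $CK\delta$. This proves the first three bounds of (\ref{eq:mom}) for $\Omega_0$.

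For the fourth, apply part (2) to the input $(g,h)$. By (\ref{eq:bad}), w.o.p.\ every array $(\bg_t^TY\bh_t)_t$ is within $C\delta$, in $|\cdot|_1$, of the convex set $\{|z|_4\le C\}$. The distance to this set is convex. As in (T1), we get $y=z+z'$ with $|z|_4\le C$ and $|z'|_1\le C\delta$. Let $\Omega=\Omega_0\cap\{|z_t'|\le1\}$. Then $|y_t|\le|z_t|+1$ on $\Omega$, which gives the fourth bound. At most $C\delta M$ times were removed, and $|y_t|\le CK$ at each of them. So the other three quantities change by at most $CK^2\delta$.
\end{IEEEproof}

We can now state the main result. \textit{Condition 1} is given in full in the Appendix.

\begin{ther}[\bf Main Result]\label{t:main}
Let $\A$ be a sliding-window operator whose input satisfies \textit{Condition 1}: it is white Gaussian or, in model (R), bounded and white. There are constants $C,\nu,\theta>0$, depending only on $c_0$, with the following property. If $1\le r\le n$ and
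\begin{equation}\label{eq:M}
M\ge C\,rn\log^{29}(2n),
\end{equation}
then with probability at least $1-M^{-10}$, simultaneously for all $X$ in the domain of $\A$ and all $e$, every solution of (\ref{eq:prog}) satisfies
\[
\|\hat X-X\|_F\le\frac{2\|X-X_r\|_*}{\sqrt r}+\frac{2}{\nu M}\min_{|E|\le\theta M}\sum_{t\notin E}|e_t|.
\]
On the same event, every $X$ of rank at most $r$ is the unique minimizer of $\|Z\|_*$ subject to $\A(Z)=\A(X)$.
\end{ther}
\begin{IEEEproof}
Let $R$ be a constant multiple of $r$, to be fixed below. If $C$ is large, (\ref{eq:M}) implies the hypothesis of \emph{Prop.} \ref{p:mom} and makes $\epsilon$ as small as we wish. We work on the event of that proposition.

Let $H\ne0$, let $S$ be its matrix from \emph{Prop.} \ref{p:form}, and put $\tau=\tr S$. Then $y=\A(H)=q+\tau$. Denote the left side of (\ref{eq:bal}) by $\Delta$. There are two cases.

(1) When $\|S\|_*\le\sqrt R\|S\|_F$, scale so that $\|S\|_F=1$, and let $v^2=2+\tau^2$. By (\ref{eq:mom}),
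\[
v^2/2\le|1_\Omega y|_2^2\le2v^2,\qquad|1_\Omega y|_4\le Cv,\qquad|1_{\Omega^c}y|_1\le\epsilon v.
\]
H\"older's inequality gives $|y|_1\ge|1_\Omega y|_2^3/|1_\Omega y|_4^2\ge2c_1v$, for a constant $c_1\le1$ that does not depend on $R$. The Cauchy--Schwarz inequality gives $|1_Ey|_1\le(\sqrt{2\theta}+\epsilon)v$. For small $\theta$ and $\epsilon$, we conclude that $\Delta=|y|_1-2|1_Ey|_1\ge c_1$.

(2) When $\|S\|_*>\sqrt R\|S\|_F$, scale so that $\|S\|_*=\sqrt R$. By (\ref{eq:mom}), $|q|_1\le\sqrt{2+\epsilon}+\epsilon\le2$. Hence $\Delta\ge(1-2\theta)|\tau|-|q|_1\ge-2$.

In both cases
\[
\Delta\ge c_1\|S\|_F-3\|S\|_*/\sqrt R\ge c_1\|H\|_F/\sqrt2-3\|H\|_*/\sqrt R.
\]
With $\nu=c_1/(4\sqrt2)$ and $R=9r/\nu^2$, this is (\ref{eq:bal}), and \emph{Prop.} \ref{p:rec} gives the error bound. When $e=0$, a minimizer of the constrained problem has objective value in (\ref{eq:prog}) at most that of $X$. So (\ref{eq:err}) applies to it as well.
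\end{IEEEproof}

\begin{coro}[\bf Phase Retrieval]
In each of the following two models, with probability at least $1-M^{-10}$, every $x\in\mathbf{C}^n$ is recovered from its $M$ intensities in the sense that
\[
\|\hat X-xx^*\|_F\le\frac2\nu\min_{|E|\le\theta M}|1_{E^c}e|_1.
\]
\begin{itemize}
\item[(a)] The intensities are the squared moduli of the circular convolution of $x$ with a white complex Gaussian sequence of length $M\ge Cn\log^{29}(2n)$.
\item[(b)] The intensities are the squared moduli of the unnormalized DFTs of $d_p\circ x$, for $L\ge C\log^{29}(2n)$ independent white complex Gaussian masks $d_p$.
\end{itemize}
\end{coro}
\begin{IEEEproof}
Apply Theorem \ref{t:main} to (H) with $r=1$. Case (a) is one record of period $M$. Case (b) is $L$ records of period $n$ written in Fourier coordinates, since the unitary DFT preserves white complex Gaussian noise and both matrix norms.
\end{IEEEproof}

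\textbf{Remark}: 1) Compared with the piecewise Toeplitz scheme of \cite{LRCH}, the memory falls from $\mathcal{O}(Mn)$ to $\mathcal{O}(M)$ and the measurement bound is linear in $r$. The guarantee is uniform, stable and attained by a convex program.

2) Model (S) is the second-order Volterra system $y_t=\sum_{i,j}X_{ij}a_{t-i}a_{t-j}$. A single white Gaussian input of length $\mathcal{O}(rn\log^{29}n)$ thus identifies every rank-$r$ kernel of memory $n$. Recovery remains exact if $\theta M$ outputs are replaced by arbitrary values.

3) In (S) some restriction on the input is necessary. With a $\pm1$ sequence, the diagonal of $X$ is seen only through its sum.

\section{The Price in Measurements}

Independent rank-one measurements need no logarithm \cite{CZ}. Sliding windows do, whatever the reconstruction algorithm.

\begin{ther}[\bf Lower Bound]
Consider (R) with one nonperiodic record, $n_1=n_2=n$ and $2\le r\le n$, under \textit{Condition 1}. Let $\Gamma\ge1$. Suppose that with probability at least $1/2$ there is a decoder with $\|\hat X-X\|_F\le\Gamma|e|_1$ for all $X$ of rank at most $r$ and all $e$. Then $M\ge c_\Gamma\,rn\log(en/r)$, where $c_\Gamma>0$ depends only on $\Gamma$.
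\end{ther}
\begin{IEEEproof}
Taking $e=\A(X'-X)$ shows that $\|X-X'\|_F\le\Gamma|\A(X-X')|_2$ for all $X,X'$ of rank at most $r$. In particular $M\ge rn$, so we may assume that $n/r$ is large.

Let $s=\lfloor r/2\rfloor$. For integers $1\le\omega<n/2$, let $P_\omega$ be the real circulant projection onto the DFT frequencies $\pm\omega$. By (F5), there are at least $(n/12s)^{s/2}$ sets $F$ of $s$ such frequencies, any two of which share fewer than $s/2$. The matrices $X_F=(2s)^{-1/2}\sum_{\omega\in F}P_\omega$ have rank at most $r$, unit Frobenius norm, and mutual distances at least $1$.

Let $y=\A(X_F)$. The matrix $X_F$ is Toeplitz, and each of its rows and columns has squared norm $1/n$. So $y_t$ and $y_{t+k}$ share all their terms except those of $k$ rows and $k$ columns each. This gives $\E(y_{t+k}-y_t)^2\le4k/n$.

Put $\eta=(32\Gamma)^{-2}$. Let $\bar y$ hold the first value of $y$ on each block of $\lceil\eta n\rceil$ consecutive times. Then
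\[
\E\left[|y-\bar y|_2^2/(4\eta)+|\bar y|_2^2\right]\le2.
\]
Apply Markov's inequality twice. With probability at least $3/4$, at least half of the sets $F$ satisfy $|y-\bar y|_2\le1/(4\Gamma)$ and $|\bar y|_2\le4$.

Fix an input for which this holds and the decoder exists. The corresponding arrays $\bar y$ are at mutual distance at least $1/(2\Gamma)$. They lie in a ball of radius $4$ in a space of dimension at most $2M/(\eta n)$. Comparing volumes,
\[
\tfrac12(n/12s)^{s/2}\le(1+16\Gamma)^{2M/(\eta n)}.
\]
Taking logarithms completes the proof.
\end{IEEEproof}

\section{Conclusion}

Windows sliding along two Gaussian or bounded white sequences define a Toeplitz-based operator with $\mathcal{O}(M)$ memory and FFT evaluation. With high probability it recovers all rank-$r$ matrices stably from $\mathcal{O}(rn\log^{29}n)$ measurements. For square matrices and $r\ge2$, order $rn\log(en/r)$ measurements are necessary. The cost of this structure is therefore polylogarithmic, and it cannot be removed entirely. The upper bound is asymptotic in nature, and its exponent has not been optimized. It remains open whether the lower bound is the true order.

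\section{Appendix}

\noindent\textit{Condition 1} (input)\\
The samples of $a$ and $b$, over all records, are independent, with mean zero and variance one. Either they are all Gaussian, or the model is (R) and they are all bounded in modulus by a constant $c_0\ge1$.

\medskip
\noindent\textit{Standard facts}
\begin{itemize}
\item[(F1)] If $g$ is a standard Gaussian vector and $F$ is real and $\Lambda$-Lipschitz, then $\Pr\{F(g)>\E F(g)+\Lambda x\}\le e^{-x^2/2}$ for $x>0$ \cite[Ch.~8]{FR}.

\item[(F2)] Let $A,G$ be Hermitian matrices. For $\rho\succ0$ of unit trace, $\tr\rho A+\mathsf{H}(\rho)\le\log\tr e^A$ (Gibbs). Also $\tr e^{A+G}\le\tr e^Ae^G$ (Golden--Thompson), and $A\mapsto\tr e^A$ is monotone \cite{Carlen}. For independent bounded random Hermitian matrices $W_i$, Lieb's concavity theorem gives $\E\tr e^{A+\sum_iW_i}\le\tr e^{A+\sum_i\log\E e^{W_i}}$ \cite[Sec.~3]{Tropp}.

\item[(F3)] Let $\xi$ have independent centered coordinates with bounded subgaussian norms. For every vector $u$, matrix $A$ and $x>0$,
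\[
\Pr\left\{|u^T\xi+\xi^TA\xi-\E\xi^TA\xi|>x(\|u\|_2+\|A\|_F)\right\}\le Ce^{-cx}.
\]
This follows from the Hoeffding and Hanson--Wright inequalities \cite{RV}.

\item[(F4)] For centered jointly Gaussian variables, a product of Wick products is a sum over the partial pairings of variables from different factors. Each term is the product of the paired covariances and the Wick product of the unpaired variables. The conditional expectation of a Wick product, given a subfamily of the Gaussian variables, is the Wick product of the conditional expectations \cite[Chs.~3--4]{Janson}.

\item[(F5)] For $s<N$, a set of $N$ elements has at least $(N/4s)^{s/2}$ subsets of size $s$ whose pairwise intersections have fewer than $s/2$ elements \cite[Lemma~10.12]{FR}.
\end{itemize}

\end{document}
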